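# On the Stability of the Extremal Source Key Rate for Linear Secure Storage over Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A secure storage code over a graph stores $K$ source symbols so that each edge reveals either $M$ prescribed sources or nothing. For graphs in which every node lies on a qualified edge and has no common source, Li showed that the source key capacity takes its largest value $1/M$ exactly when there is no internal qualified edge. We ask whether this criterion is stable. Is the capacity close to $1/M$ when the ends of every internal qualified edge are joined only by very long unqualified paths?

For linear codes, over any field and of any length, the answer is no. For every finite $d$, consider the bipartite graphs in which all such paths have at least $d$ edges. We show that their worst-case ratio of key size to source size lies between $2\sqrt{KM}$ and $2\sqrt{KM}+M$. The upper bound holds for all bipartite graphs, so long paths lower the worst case by at most $M$. Stability does hold for $N$-node graphs when $d$ is much larger than $K\log N$. For a single source, we also construct nearly extremal graphs with no large extremal induced subgraph, and we show that Shannon inequalities cannot extend our converse to nonlinear codes. Stability for nonlinear codes remains open.

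## I. Introduction

A storage system that must hide data from some observers and release it to others needs shared randomness. One would like to estimate how much is needed by inspecting small parts of the system. This paper shows that, for linear codes, such an estimate can be wrong by a factor that grows with the number of sources.

We work with secure storage over graphs, introduced by Li and Sun [2]. There are $K$ source symbols of size $L$ and a source key of size $L_Z$, which are encoded into the nodes of a graph. Each edge must reveal a prescribed set of $M$ sources, or no source at all, and nothing more. Li [1] studied the source key capacity $C$, the supremum of $L/L_Z$. Under a mild non-degeneracy condition, he proved that $C=1/M$ if and only if the graph avoids one kind of obstruction. The obstruction is an edge that reveals some source $W_k$, together with a path between its ends on which no edge reveals $W_k$. When there is no obstruction, one key of size $ML$ protects all $K$ sources at once.

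The converse in [1] propagates an alignment constraint along the path, and it weakens as the path grows. A path with $d$ edges forces only $L_Z/L\ge M+1/(d-1)$. It is therefore natural to expect that a graph with only long obstructions needs little extra key. We study whether this is so.

For a bipartite graph and one source, the model is conditional disclosure of secrets (CDS) [3], [4]; a version with several secrets appears in [5]. Converse bounds for linear CDS beyond the extremal case are given in [6] for the communication rate and in [7] for the key rate. They are built around one internal qualified edge and its path, and they tend to the extremal value as the paths become long. To our knowledge, no earlier bound stays away from the extremal value in this limit. On the achievability side, CDS has constant rate for long secrets [8]. The private coded caching scheme of Ravindrakumar, Panda, Karamchandani and Prabhakaran [9], which builds on [10], gives a code for every bipartite graph. Our upper bound on the key size is that scheme with its randomness counted.

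Our converse borrows two ideas. The first is the canonical flag of a family of subspaces, known as its Harder–Narasimhan filtration [11] or principal partition [12]. The second is the torus used by Mendel and Naor [13] to define metric cotype, with the averaging over subcubes by which Eskenazis, Mendel and Naor [14] treated spaces of nonpositive curvature. Lemmas 2 and 3 below adapt that averaging to flags. Links between subspaces and nonpositive curvature appear in [15], and recently in network coding [16]. The passage from flags to key size, in Lemmas 4 and 5, is what produces the value $2\sqrt{KM}$.

### Main Contributions

We first show that the criterion of [1] is unstable for linear codes. For every $d$, we give explicit bipartite graphs in which any $d$ nodes can be served with $L_Z=ML$, while a linear code for the whole graph needs $L_Z/L$ to be almost $2\sqrt{KM}$ or more. This is within $M$ of the worst case over all bipartite graphs, and it is asymptotically exact when $M/K\to0$.

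Three shorter results place this in context. The counterexamples must be large, since a graph with $N$ nodes is nearly extremal once its obstructions are much longer than $K\log N$. For one source, a nearly extremal graph need not contain a large extremal induced subgraph. Finally, again for one source, the outer bound given by Shannon inequalities tends to the extremal value as the obstructions grow, uniformly in $N$. Our converse therefore cannot be obtained by the method of [1].

## II. Problem Statement and Definitions

We use the model of [1]. Let $G=(\mathcal V,\mathcal E)$ be a simple graph with $N$ nodes, and let $1\le M\le K$. Each edge $e$ has a label $f(e)\subseteq[K]$. The edge is *qualified* if $|f(e)|=M$ and *unqualified* if $f(e)=\emptyset$; no other labels occur.

The sources $W_1,\dots,W_K\in\mathbb F_q^L$ and the key $\mathcal Z\in\mathbb F_q^{L_Z}$ are independent and uniform. We write $W_{\mathcal M}=(W_k)_{k\in\mathcal M}$. Each node stores a function of the sources and the key, of unrestricted size, and we use the same letter for the node and its content. In $q$-ary units,

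$$H(W_k)=L,\quad H(\mathcal Z)=L_Z,\quad H(W_{[K]},\mathcal Z)=H(W_{[K]},\mathcal Z,\mathcal V)=KL+L_Z.\tag{1}$$

Every edge $\{V,V'\}$ with label $\mathcal M$ must satisfy

$$\text{(Correctness)}\qquad H(W_{\mathcal M}\mid V,V')=0,\tag{2}$$

$$\text{(Security)}\qquad I(V,V';W_{[K]\setminus\mathcal M}\mid W_{\mathcal M})=0.\tag{3}$$

The *source key capacity* $C(G)$ is the supremum of $L/L_Z$ over all $q$, all $L$ and all such codes. A code is *linear* if every node stores an $\mathbb F_q$-linear function of $(W_{[K]},\mathcal Z)$. The supremum over linear codes is denoted by $C_{\rm lin}(G)$. Throughout, $\mathbb E$ denotes a uniform average.

### A. Graph Definitions

**Definition 1 (Characteristic Graph and Internal Qualified Edge [1]).** The characteristic graph $G^{[k]}$ has the nodes and edges of $G$. An edge $e$ is qualified in $G^{[k]}$ if $k\in f(e)$, and unqualified otherwise. A qualified edge of $G^{[k]}$ is *internal* if its ends are joined by a path of unqualified edges of $G^{[k]}$.

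**Definition 2 (Internal Distance).** The *internal distance* $d(G)$ is the least number of edges in such a path, taken over all $k$ and all internal qualified edges. If there is no internal qualified edge, $d(G)=\infty$. A set $R\subseteq\mathcal V$ is *clean* if the induced subgraph satisfies $d(G[R])=\infty$.

Thus $d(G)\ge d$ if and only if every set of at most $d$ nodes is clean.

**Definition 3 (Admissible Graph).** A graph is *admissible* if every node lies on a qualified edge and has no common source, that is, the labels of its edges have empty intersection.

For admissible graphs, [1, Theorem 2] and its proof show that $C(G)\le1/M$, with equality if and only if $d(G)=\infty$. In that case a linear code attains the capacity.

**Definition 4 (Torus Graph $T_{d,r}$).** Let $d\ge2$ and $r\ge1$. Let $\Gamma=\mathbb Z_{2d+1}^{[K]\times[r]}$, with unit vectors $e_{k,i}$, and put

$$U=\{0,1\}^{[K]\times[r]}\subseteq\Gamma,\qquad e_{\mathcal M,i}=\sum_{k\in\mathcal M}e_{k,i}.$$

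The bipartite graph $T_{d,r}$ has nodes $A_x$ and $B_y$ for $x,y\in\Gamma$. The pair $\{A_x,B_y\}$ is

- an unqualified edge if $y-x\in U$;
- an edge with label $\mathcal M$, where $|\mathcal M|=M$, if $y-x\in U+d\,e_{\mathcal M,i}$ for some $i\in[r]$.

There are no other edges. The labels are well defined because $\{0,1\}$ and $\{d,d+1\}$ are disjoint in $\mathbb Z_{2d+1}$.

## III. Results

### A. Linear Codes and Graphs with Large Internal Distance

Our main result bounds the worst-case key size independently of the internal distance.

**Theorem 1.** *Let $1\le M\le K$ and $d\ge2$. For every $r\ge1$, the graph $T_{d,r}$ is admissible, has internal distance at least $d$, and satisfies*

$$\frac1{C_{\rm lin}(T_{d,r})}\ \ge\ 2\sqrt{KM}-\frac{72K^2d}{\sqrt r}.\tag{4}$$

*Every bipartite graph has $C_{\rm lin}\ge1/(2\sqrt{KM}+M)$. Hence, with the supremum taken over admissible bipartite graphs,*

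$$2\sqrt{KM}\ \le\ \sup_{G:\ d(G)\ge d}\ \frac1{C_{\rm lin}(G)}\ \le\ 2\sqrt{KM}+M.$$

**Remark 1.** For $d=\infty$ the same supremum equals $M$, by [1]. Passing from any finite $d$ to $d=\infty$ therefore reduces the worst-case key by a factor of at least $2\sqrt{K/M}$. Even for one source the factor is at least two.

**Example 1.** Let $K=100$ and $M=1$. There is a graph in which any $10^6$ nodes can be served with $L_Z=L$, while every linear code for the whole graph has $L_Z\ge19.9L$. No bipartite graph needs more than $21.1L$.

The proof is in Section IV. The next example explains where the constant comes from.

**Example 2.** Consider a node $A$ with many neighbors of each label. Suppose that the neighbors behave like caches, each holding a random fraction $p$ of a common pool of symbols. To serve its qualified neighbors, $A$ must store about $ML(1-p)/p$ symbols. To hide all $K$ sources from an unqualified neighbor, the key must cover $A$ and a further $KLp/(1-p)$ symbols. The sum is at least $2\sqrt{KM}\,L$ for every $p$.

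This heuristic needs neighbors of different labels to behave alike. In the extremal code of [1] they do not, because unqualified neighbors are copies of $A$ and qualified neighbors are not. We show that in every linear code on the torus, they must behave almost alike at some node.

### B. Graphs with Few Nodes

The internal distance does control the capacity when it is large compared with $K\log N$.

**Theorem 2.** *If $G$ is admissible, has $N$ nodes, and has finite internal distance $d$, then*

$$\frac1M\Big(1-\frac{4K\ln N}{d}\Big)\ \le\ C_{\rm lin}(G)\ \le\ C(G)\ \le\ \frac1{M+1/(d-1)}.$$

**Remark 2.** Fix $K$ and $M$, and take $r$ to be a large constant multiple of $d^2$ in (4). The resulting graphs have $\ln N=O(d^2\log d)$. So the internal distance needed to force $C_{\rm lin}$ close to $1/M$ has order between $\sqrt{\log N/\log\log N}$ and $\log N$.

### C. $K=M=1$ and Nearly Extremal Graphs

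The code in Theorem 2 time-shares extremal codes on large clean sets. Not every nearly extremal graph can be explained in this way.

**Theorem 3.** *Let $K=M=1$. For every $d\ge2$ and every prime $p$, there is an admissible graph $G$ with*

$$\frac{d-1}{d+1}\le C_{\rm lin}(G)\le C(G)\le\frac{d-1}{d}$$

*in which every clean set contains at most a fraction $3/p$ of the nodes.*

### D. $K=M=1$ and Shannon Inequalities

A *polymatroid* is a monotone submodular set function that vanishes on the empty set. A converse that applies only Shannon inequalities to the source, the key and the nodes remains valid when $H$ is replaced by any polymatroid.

**Theorem 4.** *Let $K=M=1$, let $d>64$ be finite, and suppose $d(G)\ge d$. There is a polymatroid on $\mathcal V\cup\{W_1,\mathcal Z\}$ that satisfies (1)–(3) with real parameters $L$ and $L_Z$ such that*

$$\frac L{L_Z}=\frac{\log_2d-6}{\log_2d+6}.$$

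**Remark 3.** For $K=M=1$, let $d\to\infty$ and $r/d^2\to\infty$. The Shannon outer bound for $T_{d,r}$ tends to $1$, while the linear capacity is at most $1/2+o(1)$. On these graphs, either nonlinear codes outperform linear codes or Shannon inequalities do not determine the capacity.

## IV. Proof of Theorem 1

Every node of $T_{d,r}$ lies on both a qualified and an unqualified edge, so the graph is admissible. Along an edge whose label omits $k$, each coordinate $(k,i)$ of the node index changes by $0$ or $\pm1$. The ends of an edge whose label contains $k$ differ by $\pm d$ modulo $2d+1$ in some coordinate $(k,i)$. Hence $d(T_{d,r})\ge d$.

### A. Proof of the Converse

Fix a linear code on $T_{d,r}$. Let $\Omega$ be the space of linear forms in the sources and the key, and let $n=\dim\Omega=KL+L_Z$. In this subsection we identify each symbol with the subspace of $\Omega$ spanned by its entries, and we write $W=W_{[K]}$. Entropy then equals dimension, so (2) and (3) give

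$$W_{\mathcal M}\subseteq A_x+B_y\quad\text{if }\{A_x,B_y\}\text{ has label }\mathcal M,\tag{5}$$

$$(A_x+B_y)\cap W=0\quad\text{if }\{A_x,B_y\}\text{ is unqualified}.\tag{6}$$

For subspaces $X$ and $Y$, put

$$\dim(X\mid Y)=\dim(X+Y)-\dim Y,\qquad\Delta(X,Y)=\dim(X\mid Y)+\dim(Y\mid X).$$

Both quantities satisfy the triangle inequality.

For a nonempty set $P\subseteq\Gamma$, a subspace $X$ and a real number $\lambda$, define

$$\beta_P(X)=\mathbb E_{y\in P}\dim(X\cap B_y),\qquad\Phi_P(X,\lambda)=\beta_P(X)-\lambda\dim X,$$

and let $\psi_P(\lambda)=\max_X\Phi_P(X,\lambda)$. Since $(X\cap B_y)+(Y\cap B_y)\subseteq(X+Y)\cap B_y$, we have

$$\Phi_P(X+Y,\lambda)+\Phi_P(X\cap Y,\lambda)\ge\Phi_P(X,\lambda)+\Phi_P(Y,\lambda).\tag{7}$$

In particular, the sum of two maximizers is a maximizer. Let $F_P(\lambda)$ be the largest maximizer. We call $F_P$ the *flag* of $P$, and we omit the subscript when $P$ is fixed. The first lemma collects its standard properties.

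**Lemma 1 (Properties of the Flag).**

*(i) $F(\lambda)=\Omega$ for $\lambda\le0$, $F(\lambda)=0$ for $\lambda>1$, and $F(\lambda)\subseteq F(s)$ for $s<\lambda$.*

*(ii) For every subspace $Y$ and every $\eta>0$,*

$$\eta\max\big\{\dim(Y\mid F(\lambda-\eta)),\ \dim(F(\lambda+\eta)\mid Y)\big\}\le\psi(\lambda)-\Phi(Y,\lambda).$$

*(iii) For every subspace $Y$,*

$$\beta(Y)\le\int_0^1\dim(Y\cap F(s))\,ds,$$

*with equality if $Y=F(\lambda)$ for some $\lambda\in[0,1]$.*

*Proof:* Apply (7) with $X=F(s)$ at parameter $s$. Since $F(s)$ is a maximizer,

$$\Phi(Y\cap F(s),s)\ge\Phi(Y,s),\qquad\Phi(Y+F(s),s)\ge\Phi(Y,s).\tag{8}$$

Changing the parameter from $s$ to $\lambda$ turns these into

$$\Phi(Y\cap F(s),\lambda)\ge\Phi(Y,\lambda)+(\lambda-s)\dim(Y\mid F(s)),$$

$$\Phi(Y+F(s),\lambda)\ge\Phi(Y,\lambda)+(s-\lambda)\dim(F(s)\mid Y).$$

Both left sides are at most $\psi(\lambda)$, which proves (ii). Taking $Y=F(\lambda)$ in (ii) gives the inclusion in (i). The other claims in (i) hold because $\beta$ is monotone and $\beta(X)\le\dim X$. In particular, $F$ is a step function.

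For (iii), let $\varphi(s)=\Phi(Y\cap F(s),s)$. For $s<s'$, apply the first inequality in (8) to $Y\cap F(s)$ at parameter $s'$. This gives

$$\varphi(s)-\varphi(s')\le(s'-s)\dim(Y\cap F(s)).$$

We have $\varphi(0)=\beta(Y)$, and $\varphi(s)=0$ for $s>1$. Summing over the grid $0,1/m,\dots,1+1/m$ and letting $m\to\infty$ proves the inequality.

Similarly, for $s<s'$,

$$\psi(s)\ge\Phi(F(s'),s)=\psi(s')+(s'-s)\dim F(s').$$

Since $\psi(1)\ge0$, summing over finer and finer grids yields $\psi(\lambda)\ge\int_\lambda^1\dim F(s)\,ds$. Adding $\lambda\dim F(\lambda)$ to both sides gives the reverse inequality for $Y=F(\lambda)$. ∎

To compare flags, define

$$D(P,P')=\int_0^1\Delta(F_P(\lambda),F_{P'}(\lambda))\,d\lambda,\qquad\Psi(P)=\int_0^1\psi_P(\lambda)\,d\lambda.$$

The function $D$ is symmetric and satisfies the triangle inequality. Since $0\le\psi_P(\lambda)\le(1-\lambda)n$ on $[0,1]$, we have $0\le\Psi(P)\le n/2$. The next lemma shows that merging two sets with different flags lowers $\Psi$ below its average on the two sets.

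**Lemma 2 (Flags of Two Halves).** *Let $P$ be the disjoint union of two sets $P_0,P_1$ of equal size, and let $\sigma=\Psi(P_0)+\Psi(P_1)-2\Psi(P)$. Then $\sigma\ge0$ and*

$$D(P_0,P_1)\le4\sqrt{2n\sigma}.$$

*Proof:* For $j\in\{0,1\}$, let

$$\varepsilon_j(\lambda)=\psi_{P_j}(\lambda)-\Phi_{P_j}(F_P(\lambda),\lambda)\ge0,\qquad\sigma_j=\int_0^1\varepsilon_j(\lambda)\,d\lambda.$$

As $\Phi_P=(\Phi_{P_0}+\Phi_{P_1})/2$, we have $\sigma=\sigma_0+\sigma_1\ge0$. For any $\eta>0$, parts (i) and (ii) of Lemma 1 and the triangle inequality give

$$\Delta(F_P(\lambda),F_{P_j}(\lambda))\le\frac{2\varepsilon_j(\lambda)}\eta+\dim F_{P_j}(\lambda-\eta)-\dim F_{P_j}(\lambda+\eta).$$

The difference of the last two terms is nonnegative, and its integral over the real line is $2\eta n$. Thus $D(P,P_j)\le2\sigma_j/\eta+2\eta n$. Taking the infimum over $\eta$ gives $D(P,P_j)\le4\sqrt{n\sigma_j}$. Add the two bounds and use $\sqrt{\sigma_0}+\sqrt{\sigma_1}\le\sqrt{2\sigma}$. ∎

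We now use the torus. Below, $\mathbb E_{\mathcal M}$ averages over all $M$-subsets of $[K]$.

**Lemma 3 (Flag Alignment).** *There are a node $A=A_x$, a nonempty set $P_\emptyset$ indexing unqualified neighbors of $A$, and for each $\mathcal M$ a nonempty set $P_{\mathcal M}$ indexing neighbors of $A$ with label $\mathcal M$, such that*

$$\mathbb E_{\mathcal M}D(P_\emptyset,P_{\mathcal M})\le\frac{6dMn}{\sqrt r}.$$

*Proof:* For $S\subseteq[K]\times[r]$, let $U_S$ consist of the vectors in $U$ supported on $S$, and put $\overline\Psi(S)=\mathbb E_{x\in\Gamma}\Psi(x+U_S)$.

If $j\notin S$, then $x+U_{S\cup\{j\}}$ is the disjoint union of $x+U_S$ and $x+e_j+U_S$. Average Lemma 2 over $x$ and use concavity of the square root. We find that $\overline\Psi$ is nonincreasing in $S$ and that

$$\mathbb E_xD(x+U_S,\ x+e_j+U_S)\le8\sqrt{n\big(\overline\Psi(S)-\overline\Psi(S\cup\{j\})\big)}.\tag{9}$$

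Let $S_i=[K]\times[i]$ for $0\le i\le r$. Since $\overline\Psi$ takes values in $[0,n/2]$, some $i\in[r]$ satisfies

$$\overline\Psi(S_{i-1})-\overline\Psi(S_i)\le\frac n{2r}.$$

Fix this $i$ and set $S=S_{i-1}$. By monotonicity, for every $j=(k,i)$ the right side of (9) is at most $8n/\sqrt{2r}\le6n/\sqrt r$.

The vector $d\,e_{\mathcal M,i}$ is a sum of $dM$ such unit vectors, and the uniform distribution on $\Gamma$ is translation invariant. The triangle inequality therefore gives

$$\mathbb E_xD(x+U_S,\ x+d\,e_{\mathcal M,i}+U_S)\le\frac{6dMn}{\sqrt r}.$$

Average over $\mathcal M$ and choose an $x$ at which this average is smallest. By Definition 4, the sets $P_\emptyset=x+U_S$ and $P_{\mathcal M}=x+d\,e_{\mathcal M,i}+U_S$ index neighbors of $A_x$ with the required labels. ∎

The next two lemmas are rigorous forms of the two estimates in Example 2.

**Lemma 4 (Cost of Correctness).** *Suppose $W_{\mathcal M}\subseteq A+B_y$ for all $y\in P$, and let $c(\lambda)=\dim(W_{\mathcal M}\mid A+F_P(\lambda))$. Then*

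$$\dim A\ge\int_0^1\frac{c(\lambda)}{\lambda^2}\,d\lambda.$$

*Proof:* Put $v(\lambda)=\dim(A+W_{\mathcal M}\mid F(\lambda))$. Fix $\lambda\in(0,1]$ and let $Y=A+W_{\mathcal M}+F(\lambda)$. For $y\in P$,

$$A+F(\lambda)\subseteq Y\subseteq A+F(\lambda)+B_y,$$

so $Y=A+F(\lambda)+(Y\cap B_y)$. It follows that

$$c(\lambda)=\dim(Y\cap B_y\mid A+F(\lambda))\le\dim(Y\cap B_y)-\dim(F(\lambda)\cap B_y).$$

Average over $y$ and apply Lemma 1(iii) to $Y$ and to $F(\lambda)$. The two integrands agree for $s\ge\lambda$. For $s<\lambda$,

$$\dim(Y\cap F(s))=\dim Y-\dim(Y\mid F(s))=\dim F(\lambda)+v(\lambda)-v(s).$$

Hence

$$c(\lambda)\le\lambda v(\lambda)-\int_0^\lambda v(s)\,ds.\tag{10}$$

Let $g(\lambda)=\lambda^{-1}\int_0^\lambda v(s)\,ds$. This function is nonnegative, continuous and piecewise smooth on $(0,1]$. By (10), $g'(\lambda)\ge c(\lambda)/\lambda^2$ except at finitely many points, so $g(1)\ge\int_0^1c(\lambda)\lambda^{-2}d\lambda$. Finally, (10) at $\lambda=1$ gives

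$$g(1)\le v(1)-c(1)=\dim(A\mid F(1))\le\dim A.\qquad∎$$

**Lemma 5 (Cost of Security).** *Suppose $(A+B_y)\cap W=0$ for all $y\in P$, and let $w(\lambda)=\dim(W\cap(A+F_P(\lambda)))$. Then*

$$L_Z\ge\dim A+\int_0^1\frac{w(\lambda)}{(1-\lambda)^2}\,d\lambda.$$

*Proof:* Put $u(\lambda)=\dim(A+F(\lambda))$ and fix $\lambda\in[0,1)$. For $y\in P$, the space $A+(F(\lambda)\cap B_y)$ lies in $A+F(\lambda)$ and meets $W$ trivially. Its dimension is therefore at most $u(\lambda)-w(\lambda)$. Averaging over $y$ and using Lemma 1(iii),

$$\begin{aligned}u(\lambda)-w(\lambda)&\ge\dim A+\beta(F(\lambda))-\beta(A\cap F(\lambda))\\&\ge\int_0^1\Big[\dim A+\dim(F(\lambda)\cap F(s))-\dim(A\cap F(\lambda)\cap F(s))\Big]ds\\&=\int_0^1u(\max\{s,\lambda\})\,ds.\end{aligned}$$

Equivalently,

$$w(\lambda)\le(1-\lambda)u(\lambda)-\int_\lambda^1u(s)\,ds.\tag{11}$$

Let $g(\lambda)=(1-\lambda)^{-1}\int_\lambda^1u(s)\,ds$, so that $g\ge\dim A$ on $[0,1)$. By (11), $-g'(\lambda)\ge w(\lambda)/(1-\lambda)^2$ except at finitely many points. Hence

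$$g(0)\ge\dim A+\int_0^1\frac{w(\lambda)}{(1-\lambda)^2}\,d\lambda.$$

Since $F(0)=\Omega$, inequality (11) at $\lambda=0$ gives $g(0)\le u(0)-w(0)=n-KL=L_Z$. ∎

We can now prove (4). Take $A$, $P_\emptyset$ and $P_{\mathcal M}$ from Lemma 3. By (5) and (6), Lemma 4 applies to each $P_{\mathcal M}$ and Lemma 5 applies to $P_\emptyset$. Call the resulting functions $c_{\mathcal M}$ and $w$, and put $\bar c=\mathbb E_{\mathcal M}c_{\mathcal M}$. Then

$$L_Z\ge\int_0^1\Big[\frac{w(\lambda)}{(1-\lambda)^2}+\frac{\bar c(\lambda)}{\lambda^2}\Big]d\lambda.\tag{12}$$

We next show that $w$ and $\bar c$ cannot both be small. Fix $\lambda$, and let

$$X=A+F_{P_\emptyset}(\lambda),\qquad\delta(\lambda)=\mathbb E_{\mathcal M}\Delta(F_{P_\emptyset}(\lambda),F_{P_{\mathcal M}}(\lambda)).$$

The triangle inequality gives $\bar c(\lambda)+\delta(\lambda)\ge\mathbb E_{\mathcal M}\dim(W_{\mathcal M}\mid X)$. By the chain rule,

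$$\mathbb E_{\mathcal M}\dim(W_{\mathcal M}\mid X)\ge\mathbb E_{\mathcal M}\sum_{k\in\mathcal M}\dim(W_k\mid X+W_{[k-1]})=\frac MK\dim(W\mid X).$$

As $\dim(W\mid X)=KL-w(\lambda)$, we obtain

$$\frac{w(\lambda)}K+\frac{\bar c(\lambda)}M\ge L-\frac{\delta(\lambda)}M.\tag{13}$$

Let $\omega(\lambda)=\min\{K/(1-\lambda)^2,\ M/\lambda^2\}$. The two expressions meet at $\lambda^*=\sqrt M/(\sqrt K+\sqrt M)$. Thus $\omega\le(\sqrt K+\sqrt M)^2\le4K$, and

$$\int_0^1\omega(\lambda)\,d\lambda=K\frac{\lambda^*}{1-\lambda^*}+M\frac{1-\lambda^*}{\lambda^*}=2\sqrt{KM}.$$

The integrand in (12) is at least $\omega(\lambda)$ times the left side of (13). Lemma 3 now gives

$$L_Z\ge2\sqrt{KM}\,L-\frac{4K}M\int_0^1\delta(\lambda)\,d\lambda\ge2\sqrt{KM}\,L-\frac{24Kdn}{\sqrt r}.$$

If $L_Z\le2KL$, then $n\le3KL$, and so $L_Z/L\ge2\sqrt{KM}-72K^2d/\sqrt r$. If $L_Z>2KL$, this bound holds trivially. This proves (4).

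### B. Proof of Achievability

For completeness we describe the scheme of [9], adapted to labels of size $M$ and to empty labels. Let $\mathcal A$ and $\mathcal B$ be the two sides of a bipartite graph. Add dummy nodes so that $|\mathcal B|=m$, where $m$ is as large as desired. Fix $1\le t<m$, and set $L=\binom{m-1}t$ and $q\ge\binom mt$.

**Code Construction:** For each $k$, form a polynomial with $\binom mt$ coefficients. Its lowest $\binom{m-1}{t-1}$ coefficients are fresh key symbols, and the remaining $L$ are the entries of $W_k$. Evaluate it at distinct points to obtain shares $s_{k,T}$, indexed by the $t$-subsets $T$ of $\mathcal B$. All the shares together determine $W_k$, while any $\binom{m-1}{t-1}$ of them are independent of $W_k$.

Write $s_{\mathcal M,T}=(s_{k,T})_{k\in\mathcal M}\in\mathbb F_q^M$ and $s_{\emptyset,T}=0$, and treat non-edges as unqualified. For each $(t+1)$-subset $T'$ of $\mathcal B$, take a fresh key vector $Z_{T'}\in\mathbb F_q^M$.

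A node $B\in\mathcal B$ stores all $s_{k,T}$ with $B\in T$ and all $Z_{T'}$ with $B\in T'$. A node $A\in\mathcal A$ stores, for every $T'$,

$$Z_{T'}+\sum_{B'\in T'}s_{f(\{A,B'\}),\,T'\setminus\{B'\}}.\tag{14}$$

**Correctness and Security:** Consider an edge $\{A,B\}$. If $B\in T'$, then $B$ knows every term of (14) except the one with $B'=B$. These vectors supply exactly the missing shares of the sources in the label. If $B\notin T'$, then (14) is masked by a key vector that appears nowhere else on the edge.

The edge thus sees all shares of its own sources, $\binom{m-1}{t-1}$ shares of each other source, and independent noise. Both (2) and (3) hold.

The key size satisfies

$$\frac{L_Z}L=\frac{K\binom{m-1}{t-1}+M\binom m{t+1}}{\binom{m-1}t}=\frac{Kt}{m-t}+\frac{Mm}{t+1}.$$

As $m\to\infty$ with $t/m\to\lambda^*$, this tends to $2\sqrt{KM}+M$. Together with (4) for $r\to\infty$, this completes the proof of Theorem 1.

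## V. Proof of Theorem 2

### A. Proof of the Converse

This is a quantitative form of the argument in [1]. For every node $V$ and every $k$, some edge at $V$ omits $k$, so $I(V;W_k\mid W_{[K]\setminus\{k\}})=0$. Since the sources are independent, it follows that $I(V;W_k\mid W_{[k-1]})=0$ for all $k$. Hence $V$ is independent of $W_{[K]}$. A qualified edge $\{V,V'\}$ with label $\mathcal M$ then gives

$$ML=I(V;W_{\mathcal M}\mid V')\le H(V).$$

Let $V_0,\dots,V_d$ be an unqualified path in $G^{[k]}$ whose ends form a qualified edge of $G^{[k]}$. Write $H'$ for entropy conditioned on $W_{[K]\setminus\{k\}}$. By (1) and (3),

$$H'(V_j,V_{j+1})=H(V_j,V_{j+1}\mid W_{[K]})\le L_Z,$$

so $H'(V_{j+1}\mid V_j)\le L_Z-ML$. Since $(V_0,V_d)$ determines $W_k$,

$$L=H'(W_k\mid V_0,V_1)\le H'(V_d\mid V_0,V_1)\le(d-1)(L_Z-ML).$$

This is the stated upper bound on $C(G)$.

### B. Proof of Achievability

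We may assume $4K\ln N<d$. We first find large clean sets by the standard ball-growing method [17].

Give the nodes arbitrary nonnegative weights $\mu$, fix $k$, and let $m=\lceil d/2\rceil$. Choose a heaviest unprocessed node. Let $Y_j$ be the ball of radius $j$ around it, formed with unqualified edges of $G^{[k]}$ between unprocessed nodes. Since $\mu(Y_m)\le N\mu(Y_0)$, some $j<m$ satisfies $\mu(Y_{j+1})\le N^{1/m}\mu(Y_j)$. Keep $Y_j$, delete $Y_{j+1}\setminus Y_j$, and mark $Y_{j+1}$ as processed. Repeat until all nodes are processed.

No unqualified edge of $G^{[k]}$ joins two different kept balls. Two nodes in the same ball are joined by an unqualified path with at most $2(m-1)<d$ edges, so they do not form a qualified edge of $G^{[k]}$. The kept nodes therefore induce no internal qualified edge in $G^{[k]}$, and they carry at least a fraction $N^{-2/d}$ of the weight.

Apply this step to the surviving nodes for $k=1,\dots,K$ in turn. The result is a clean set carrying at least a fraction $N^{-2K/d}\ge1-2K\ln N/d$ of the weight.

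The weights were arbitrary. By the minimax theorem, some distribution on clean sets contains each node with at least this probability. It can be taken rational, since it solves a linear program with rational data. So there is a list of clean sets $R_1,\dots,R_J$ such that every edge lies inside at least

$$L=\lceil J(1-4K\ln N/d)\rceil$$

of them.

**Code Construction:** Over a large field, encode each $W_k\in\mathbb F_q^L$ into $X_{k,1},\dots,X_{k,J}$ with an MDS code. Choose $\mathbf g_1,\dots,\mathbf g_K\in\mathbb F_q^M$ such that any $M$ of them are independent. Let $a_{k,j}:R_j\to\mathbb F_q$ be constant on each component formed by the unqualified edges of $G^{[k]}[R_j]$, with distinct values on distinct components. Following [1], for each $j$ and each $V\in R_j$, node $V$ stores

$$\mathbf Z_j+\sum_{k\in[K]}a_{k,j}(V)\,\mathbf g_kX_{k,j},$$

where $\mathbf Z_j\in\mathbb F_q^M$ is a fresh key vector.

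**Correctness and Security:** Suppose an edge with label $\mathcal M$ lies inside $R_j$. The difference of its two $j$-th vectors is equivalent to $(X_{k,j})_{k\in\mathcal M}$, and either vector alone is masked by $\mathbf Z_j$. For every other $j$, the edge sees at most one masked vector.

The edge therefore obtains at least $L$ MDS symbols of each of its own sources, together with independent noise. The code is correct and secure, and $L_Z=MJ$. This completes the proof.

## VI. Proof of Theorem 3

The nodes of $G$ are the $d\times d$ matrices over $\mathbb F_p$. Two matrices form an unqualified edge if their difference has rank one, and a qualified edge if it has rank $d$. The graph is admissible. An invertible matrix is a sum of $d$ matrices of rank one and of no fewer, so $d(G)=d$. Theorem 2 then gives $C(G)\le(d-1)/d$.

**Code Construction:** Let $\mathbb F_q$ be a large extension of $\mathbb F_p$, and let $\Omega=\mathbb F_q^{2d}$. To a matrix $a$ assign the subspace

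$$V_a=\{(\xi,a\xi):\xi\in\mathbb F_q^d\}.$$

Then $\dim(V_a+V_b)=d+\operatorname{rank}(a-b)$. A qualified edge spans $\Omega$, and an unqualified edge spans a subspace of dimension $d+1$.

For large $q$, some subspace $W$ of dimension $d-1$ meets all of the latter subspaces trivially. Indeed, its basis vectors can be chosen one at a time outside a union of at most $|\mathcal E|$ proper subspaces. Regard $\Omega$ as the space of linear forms, $W$ as the source, and any complement of $W$ as the key. This is a correct and secure linear code with $L=d-1$ and $L_Z=d+1$.

**Size of Clean Sets:** Let $R$ be clean, and split it into the components formed by the unqualified edges of $G[R]$. A component contains no qualified edge, so it meets each coset of the scalar matrices at most once. Its density is therefore at most $1/p$.

Assign the components one at a time to the smaller of two groups. This gives a partition $R=R_1\cup R_2$ whose densities satisfy $|\alpha_1-\alpha_2|\le1/p$, with no unqualified edge between the parts.

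Consider the random step $a\mapsto a+\xi\zeta^{\mathsf T}$, where $\xi,\zeta\in\mathbb F_p^d$ are independent and uniform. It never moves from $R_1$ to $R_2$. Its transition operator is diagonalized by the additive characters, and the character indexed by a matrix $c$ has eigenvalue

$$\mathbb E\,e^{2\pi\mathrm i\,\xi^{\mathsf T}c\zeta/p}=\Pr[c\zeta=0]=p^{-\operatorname{rank}c}.$$

For uniform $a$, Parseval's identity and the Cauchy–Schwarz inequality give

$$0=\Pr[a\in R_1,\ a+\xi\zeta^{\mathsf T}\in R_2]\ge\alpha_1\alpha_2-\frac1p\sqrt{\alpha_1\alpha_2}.$$

Hence $\min\{\alpha_1,\alpha_2\}\le1/p$, and so $\alpha_1+\alpha_2\le3/p$. This completes the proof.

## VII. Proof of Theorem 4

For nodes $u,v$, let $\operatorname{dist}(u,v)$ be their distance along unqualified edges, possibly infinite. Put

$$\rho(u,v)=1+\min\{d,\operatorname{dist}(u,v)\},\qquad\phi(u,v)=\sqrt{\rho(u,v)}.$$

The function $\rho$ satisfies the triangle inequality. For a nonempty set $S\subseteq\mathcal V$, let $Q(S)=\sum_{u,v\in S}\phi(u,v)$, where the sum is over ordered pairs and includes $u=v$.

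**Lemma 6 (Log-Submodularity).** *If $S$ is nonempty and $x,y\notin S$ are distinct, then*

$$Q(S\cup\{x\})\,Q(S\cup\{y\})\ge Q(S)\,Q(S\cup\{x,y\}).$$

*Proof:* We first check the known fact [18] that the square root of a distance satisfies Ptolemy's inequality,

$$\phi(x,y)\phi(u,v)\le\phi(x,u)\phi(y,v)+\phi(x,v)\phi(y,u).\tag{15}$$

Let $\rho_1=\rho(x,u)$, $\rho_2=\rho(u,y)$, $\rho_3=\rho(y,v)$ and $\rho_4=\rho(v,x)$. After exchanging $u$ with $v$, and $x$ with $y$, where necessary, we may assume

$$\rho_1+\rho_2\le\rho_3+\rho_4,\qquad\rho_1+\rho_4\le\rho_2+\rho_3.$$

Then $|\rho_2-\rho_4|\le\rho_3-\rho_1$. This implies $\rho_1\le\rho_3$ and $\rho_1+\rho_2+\rho_4\le\rho_3+2\sqrt{\rho_2\rho_4}$. Therefore

$$\begin{aligned}\rho(x,y)\rho(u,v)&\le(\rho_1+\rho_2)(\rho_1+\rho_4)\\&\le\rho_1\big(\rho_3+2\sqrt{\rho_2\rho_4}\big)+\rho_2\rho_4\le\big(\sqrt{\rho_1\rho_3}+\sqrt{\rho_2\rho_4}\big)^2,\end{aligned}$$

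which is (15).

Let $a=\sum_{u\in S}\phi(x,u)$ and $b=\sum_{u\in S}\phi(y,u)$. Summing (15) over $u,v\in S$ gives $\phi(x,y)Q(S)\le2ab$. The left side of the lemma minus the right side equals $(2a+1)(2b+1)-2\phi(x,y)Q(S)$, which is therefore nonnegative. ∎

Let $\ell=\frac12\log_2d>3$. Define $h_0(\emptyset)=0$ and

$$h_0(S)=\min\{2\ell,\ \ell+\log_2Q(S)\}\qquad(S\ne\emptyset).$$

This function is monotone. We check that

$$h_0(S\cup\{x\})+h_0(S\cup\{y\})\ge h_0(S)+h_0(S\cup\{x,y\}).$$

For nonempty $S$ this follows from Lemma 6, because capping a monotone function at a constant preserves the inequality. For $S=\emptyset$ it holds because singletons have value $\ell$ and $h_0\le2\ell$. So $h_0$ is a polymatroid.

Set $L=\ell-3$ and $L_Z=\ell+3$. For $X\subseteq\mathcal V\cup\{W_1,\mathcal Z\}$, let

$$h(X)=\min\big\{2\ell,\ h_0(X\cap\mathcal V)+L\,\mathbf 1[W_1\in X]+L_Z\,\mathbf 1[\mathcal Z\in X]\big\}.$$

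This is a capped sum of polymatroids, hence a polymatroid. It satisfies (1) because $L+L_Z=2\ell$.

A qualified edge has $Q=2+2\sqrt{d+1}>2^\ell$. Its value under $h$ is the maximum $2\ell$, which gives (2). An unqualified edge $\{u,v\}$ has $Q=2+2\sqrt2<8$, so $h(\{u,v\})<\ell+3$. Hence $h(\{u,v,W_1\})=h(\{u,v\})+L$, which gives (3). The remaining constraints are vacuous for $K=1$, and $L/L_Z$ has the stated value. This completes the proof.

## VIII. Discussion

The extremal codes of [1] reuse one key across all sources. Theorem 1 shows that, for linear codes, this reuse depends on the whole graph. No test that inspects subgraphs of a bounded size can certify a key close to $ML$ merely by finding them all clean. Among bipartite graphs, those that pass such a test include graphs almost as costly as any.

The main open question is whether Theorem 1 extends to nonlinear codes. Our proof intersects subspaces, and general random variables have no corresponding operation. By Theorem 4, an extension would need non-Shannon inequalities already for one source.

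Three further questions concern linear codes. The additive gap $M$ in Theorem 1 is unresolved, as is the gap between the two orders in Remark 2. The torus graphs also have large degree and many short cycles, and we do not know whether, for fixed $K$, the instability persists under bounded degree or large girth.
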